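# A resolution limit for species archetype models fitted to rare species

Claude

*Autonomous unpublished manuscript*

**Abstract.** Species archetype models cluster species by their regression slopes while giving each species its own intercept. We ask whether they can resolve ever finer differences in environmental response as rare species are added, and show that in general they cannot. We consider presence–absence data with centered, bounded covariates and bounded slopes, where every species occupies a sufficiently small fraction of the sites. With one covariate, the number of archetypes at any local maximum of the likelihood is bounded in terms of an exponential moment of the species totals, whatever the numbers of species and sites. With $p$ covariates, at most order $\varepsilon^{1-p}$ archetypes can be mutually $\varepsilon$ apart, and this exponent is sharp. Both statements allow any penalty on the slopes alone. Now let the true slopes have a bounded density, and let each species have of order $m$ expected presences. As the numbers of sites and species grow (the latter at most exponentially in the former) with $m$ fixed, the Wasserstein error of the maximum likelihood estimate of the slope distribution remains of exact order $m^{-1/2}$. With one covariate and $m$ large, the estimate reports order $\sqrt m$ archetypes outside a small fixed neighborhood of zero, although the community has none.

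## 1. Introduction

Most species in a biodiversity survey are recorded too rarely to be modeled one at a time. Species archetype models (SAMs) respond by treating each species as one draw from a finite mixture of regressions, whose components are called archetypes [Dunstan, Foster and Darnell (2011), Dunstan et al. (2013)]. Every species keeps its own intercept, so that clustering reflects the shape of its response and not its prevalence.

Hui, Warton and Foster (2015) added variable selection to SAMs through two penalties, MIXGL1 and MIXGL2. In their Great Barrier Reef data, 164 of 200 species occur at fewer than 5% of the sites, and the selected models have nine and ten archetypes. It is natural to read such a count as a property of the community, limited only by sample size. If responses really formed a continuum, one would expect the count to keep rising as species were added.

In this article, we show that this expectation is wrong for rare species. We assume centered, bounded covariates, bounded slopes and a sufficiently small prevalence for every species. The fitted archetypes then lie in the zero set of an analytic function whose complexity is controlled by the species totals. With one covariate this bounds their number, and with several it removes one dimension from the set they can fill. These bounds are deterministic and hold at every local maximum, with or without a penalty on the slopes.

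We then consider a true continuum, in which the slopes have a bounded density and each species has of order $m$ expected presences. When the numbers of sites $n$ and species $s$ grow with $m$ fixed and $\log s\le n$, we prove matching upper and lower bounds of order $m^{-1/2}$ on the error of the maximum likelihood estimate. The obstacle is the likelihood itself: under two further conditions, a simple estimator based on the same data is consistent.

Two lines of earlier work are closest. First, incidental parameters are known to make maximum likelihood inconsistent [Neyman and Scott (1948)], and Rost (1990) and Deb and Trivedi (2013) remove them from mixture models. We know of no earlier result showing that they cap the number of fitted components. Second, the ordinary nonparametric maximum likelihood estimator of a mixing distribution needs at most as many atoms as observations [Lindsay (1983)]. Polyanskiy and Wu (2020) reduced this to a logarithmic number for univariate Gaussian mixtures with sub-Gaussian mixing distribution, and for related families. Han, Shen and Wu (2026) treat Gaussian mixtures in all dimensions, and Jiang (2026) treats a randomly reweighted estimator. Such bounds must grow with the sample size when the truth is a continuum, because the estimator is consistent [Kiefer and Wolfowitz (1956)]. Our bounds do not grow. We take from Polyanskiy and Wu the idea of counting complex zeros. Their analytic function comes from first-order optimality, whereas ours comes from a second-order condition coupling the mixing proportions to the intercepts. In several dimensions, we count zeros using ideas of Ronkin (1974) and Berndtsson (1978).

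## 2. Species archetype models

Sites $i=1,\dots,n$ have covariates $x_i\in\mathbb R^p$, and $y_{ij}\in\{0,1\}$ records whether species $j=1,\dots,s$ is present at site $i$. Write $m_j=\sum_i y_{ij}$ for the species total, $T_j=\sum_i y_{ij}x_i$ and $\mu(t)=e^t/(1+e^t)$. The logistic likelihood of species $j$ is
$$
f_j(a,\beta)=\frac{\exp(m_ja+T_j'\beta)}{\prod_i\{1+\exp(a+x_i'\beta)\}}.
$$
A SAM with archetypes $\beta_1,\dots,\beta_K$, mixing proportions $\pi_1,\dots,\pi_K$ and intercepts $a_1,\dots,a_s$ has log-likelihood
$$
\ell=\sum_{j=1}^s\log h_j,\qquad h_j=\sum_{k=1}^K\pi_kf_j(a_j,\beta_k).\tag{1}
$$
This is model (2) of Hui, Warton and Foster (2015). We delete components of zero weight and merge identical ones, so the $\pi_k$ are positive and the $\beta_k$ distinct.

**Definition 1.** A parameter value is a *fit* if $(\pi,a)$ is a local maximizer of (1) when the archetypes are held fixed. Its slope distribution is $\hat G=\sum_k\pi_k\delta_{\beta_k}$.

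Every local maximizer of $\ell-\mathcal P(\beta_1,\dots,\beta_K)$ is a fit, for any penalty $\mathcal P$ and under any constraint on the slopes. This includes MIXGL1 and MIXGL2, with any weights and tuning parameters, because neither involves the mixing proportions.

**Definition 2.** For a set of covariates $\mathcal A$ and $b\ge0$, consider the archetypes that satisfy $|\beta_k|\ge b$ and have no nonzero coefficient outside $\mathcal A$. Then $K_\varepsilon(\mathcal A,b)$ is the largest number of them whose pairwise Euclidean distances are all at least $\varepsilon$.

If $\mathcal A$ has $q$ elements, a set that filled a region of the corresponding slope space would give $K_\varepsilon$ of order $\varepsilon^{-q}$.

## 3. New bounds on the fitted archetypes

Fix $\sigma>0$ and $B\ge1$. The proofs supply constants $\rho>0$ and $C_0\ge1$ depending only on $(p,\sigma,B)$. We use the following conditions.

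- **(A)** $\sum_ix_i=0$, $\max_i|x_i|\le1$ and $n^{-1}\sum_ix_ix_i'\succeq\sigma^2I$.
- **(B)** $|\beta_k|\le B$ for all $k$.
- **(C)** $1\le m_j\le\rho n$ for all $j$.
- **(C′)** For some $m,L\ge1$, the set $J=\{j:m/L\le m_j\le Lm\}$ satisfies $\sum_{j\notin J}e^{C_0m_j}\le se^{-m/L}$.

Condition (A) describes centered, rescaled covariates, which may include polynomial terms. Condition (C) says that every species is recorded and rare. Condition (C′) holds when all totals are within a factor $L$ of $m$, and it tolerates a few exceptions.

**Theorem 1 (Loss of one dimension).** *Assume (A) and (C), and put $\kappa=\log(s^{-1}\sum_je^{C_0m_j})$. There is $C=C(p,\sigma,B)$ such that every fit satisfying (B) has the following properties:*

- *Packing bound: for every set $\mathcal A$ of $q\ge1$ covariates and every $0<\varepsilon\le1$,*
$$K_\varepsilon(\mathcal A,0)\le C\kappa\,\varepsilon^{1-q}.$$
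- *Bounded count: at most $C\kappa$ archetypes have fewer than two nonzero coefficients. In particular, $K\le C\kappa$ when $p=1$.*

Proofs are given in the Supplementary Material below. Since $\kappa\le C_0\max_jm_j$, these bounds do not grow when species of bounded total are added. For comparable totals, the dependence on prevalence can be improved.

**Theorem 2 (Square-root bound).** *Assume (A), (C) and (C′). There is $C=C(p,\sigma,B,L)$ such that, for every fit satisfying (B), every set $\mathcal A$ of $q\ge1$ covariates, $0\le b\le B$ and $0<\varepsilon\le1$,*
$$
K_\varepsilon(\mathcal A,b)\le\frac{C\sqrt m}{b+m^{-1/4}}\,\varepsilon^{1-q}.\tag{2}
$$

With one covariate, there are thus $O(m^{3/4})$ archetypes in all, and $O(\sqrt m)$ away from the flat response $\beta=0$. The permitted slopes span order $\sqrt m$ single-species standard errors, so the second bound is linear in that span. By comparison, the deterministic bound of Polyanskiy and Wu (2020) for Gaussian mixtures is quadratic in the range of the data.

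### 3.1. Asymptotic properties

We now let the community be a continuum.

- **(D)** Species are independent and identically distributed. Species $j$ follows a logistic regression, independently across sites, with random coefficients $(a_j^0,\beta_j^0)$. The slope $\beta_j^0$ has a fixed distribution $G$ on $\{|\beta|\le B\}$. The expected total $\lambda_j=\sum_i\mu(a_j^0+x_i'\beta_j^0)$ lies in $[m,L_0m]$. Species with no presences are discarded, and sampling continues until $s$ have been recorded.

The intercept distribution may depend on $n$ and on the slope. We measure error by the Wasserstein distance $W_1$. An upper bound on the error must exclude poor local maxima.

**Definition 3.** A fit is *competitive* if its log-likelihood is at least $\ell^*-s$, where $\ell^*$ is the supremum of (1) over models satisfying (B) with at most $\lceil m^{p/2}\rceil$ archetypes.

The global maximizer under (B) is competitive whenever $K$ is unrestricted or is allowed to reach $\lceil m^{p/2}\rceil$.

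**Theorem 3 (Resolution limit).** *Assume (A) and (D), and let $G$ have a density bounded by $D$. There are $c,C>0$, depending only on $(p,\sigma,B,L_0,D)$, with the following property. Fix $m\ge1$ and let $n,s\to\infty$ with $\log s\le n$. With probability tending to one, the following hold simultaneously for all fits satisfying (B):*

- *Lower bound: every fit has $W_1(\hat G,G)\ge cm^{-1/2}$.*
- *Upper bound: every competitive fit has $W_1(\hat G,G)\le Cm^{-1/2}$.*
- *Total count: if $p=1$, every competitive fit has $c\sqrt m\le K\le Cm^{3/4}$.*
- *Exact order away from zero: if $p=1$, $b>0$, $G(|\beta|>b)>0$ and $m\ge m'$, every competitive fit has between $c'\sqrt m$ and $C'\sqrt m$ archetypes with $|\beta_k|\ge b$. Here $c',C',m'>0$ may also depend on $b$ and $G$.*

Thus the resolution of the fitted slope distribution is of the same order as the standard error of a single species, however many species are pooled. The last statement also shows that the factor $\sqrt m$ in (2) is sharp.

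## 4. Application to model selection

Hui, Warton and Foster (2015) use BIC-type criteria with multiplier $\log s$, and ask whether $\log n$ or something else would be more suitable. For choosing $K$ among rare species, there are communities where no choice works.

**Corollary 1.** *Let $p=1$, assume (A) and (D), and take limits as in Theorem 3. There is $C=C(\sigma,B,L_0)$ such that, if $G$ is discrete with more than $Cm^{3/4}$ atoms, every rule that selects a fit satisfying (B) underestimates the number of archetypes with probability tending to one.*

When $G$ has a bounded density, the error is of the opposite kind. Suppose $K$ is selected, without an upper limit, by applying AIC or BIC with multiplier $\log s$ to the global maximizers under (B). The $s$ intercepts contribute equally to all candidates, and the remaining penalty on $\lceil m^{p/2}\rceil$ archetypes is $o(s)$. The selected fit is therefore competitive for large $s$. With one covariate, Theorem 3 shows that it has a bounded number of archetypes as $s\to\infty$. A count that levels off as rare species accumulate is therefore not, by itself, evidence that responses are discrete.

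## 5. Two complementary results

The exponent in Theorem 1 cannot be improved, even for global maximizers. In particular, $K$ itself cannot be bounded in terms of $\kappa$ when $p\ge2$.

**Proposition 1.** *Let $p\ge2$, $\sigma^2=1/(p+3)$ and $0<\varepsilon\le1$. There is a data set satisfying (A) and (C), with every $m_j=1$, for which every maximizer of (1) over all $K$, subject to (B), has $K_\varepsilon(\{1,\dots,p\},0)\ge c\varepsilon^{1-p}$. Here $c>0$ depends only on $p$.*

Nor is the lower bound of Theorem 3 explained by a lack of information.

**Proposition 2.** *Assume (A) and (D), with $a_j^0$ independent of $\beta_j^0$ before unrecorded species are discarded. Suppose the empirical distribution of the sites converges to a law whose support has nonempty interior. Then $G$ can be estimated consistently in $W_1$ as $n,s\to\infty$ with $m$ fixed.*

## 6. Discussion

Species-specific intercepts are meant to separate prevalence from the shape of a response. When they are maximized jointly with the mixture, the separation is incomplete, because one intercept must serve archetypes that predict different totals. If too many archetypes are present, the likelihood can be raised by shifting weight among them and retuning the intercepts. Lemma 1 below is the exact form of this statement. Proposition 1 exploits the exception, namely archetypes that all predict the same total.

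Our constants have not been optimized, and $\rho$ is very small. The theorems describe the regime of rare species at many sites, and give no numerical bound for the Great Barrier Reef data. They also do not cover methods that integrate out the intercepts, condition on the totals, or fix the intercepts in advance.

One gap remains near the flat response. With one covariate, Theorem 3 places the total count between orders $m^{1/2}$ and $m^{3/4}$, and we have not determined its exact order. The argument weakens there because, for centered covariates, the predicted total is stationary at $\beta=0$.

## Supplementary Material

Constants $c,C>0$ may change between lines and depend only on the quantities listed in the result being proved. We write $\mathrm i$ for the imaginary unit and $\|\cdot\|$ for the Euclidean norm on $\mathbb C^s$.

### S1. The second-order condition

Given a fit, define
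$$
M_j(z)=\sum_i\mu(a_j+x_i'z),\qquad S_j(z)=\frac{m_j-M_j(z)}{\sqrt{m_j}},
$$
$$
v_j(z)=\frac{f_j(a_j,z)}{h_j},\qquad w_j(z)=v_j(z)S_j(z),
$$
and let $v=(v_1,\dots,v_s)$ and $w=(w_1,\dots,w_s)$.

**Lemma 1.** *At a fit,*
$$
\sum_jv_j(\beta_k)=s\ \text{ for all }k,\qquad\sum_k\pi_kv_j(\beta_k)M_j(\beta_k)=m_j\ \text{ for all }j.\tag{3}
$$
*Moreover, there is a real $s\times s$ matrix $\Gamma$ of operator norm at most one such that $F(z)=w(z)-\Gamma v(z)$ vanishes at every archetype.*

*Proof.* Multiplying $\pi$ by $t>0$ adds $s\log t$ to $\ell$, and $s\log t-st$ is maximized at $t=1$. The fit is therefore an unconstrained local maximizer of $\ell-s\sum_k\pi_k$ in $(\pi,a)$. Its first-order conditions are (3).

For $\delta\in\mathbb R^K$, put $V=\sum_k\delta_kv(\beta_k)$ and $W=\sum_k\delta_kw(\beta_k)$, and differentiate along the path $(\pi+t\delta,a+t\eta)$. We have $\partial_af_j=f_j(m_j-M_j)$ and
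$$
\partial_a^2f_j=f_j\Big\{(m_j-M_j)^2-\sum_i\mu'(a_j+x_i'\beta)\Big\}\ge-f_jM_j,
$$
because $\mu'\le\mu$. By (3), at $t=0$,
$$
h_j'/h_j=V_j,\qquad h_j''/h_j\ge2\eta_j\sqrt{m_j}\,W_j-\eta_j^2m_j.
$$
Choose $\eta_j=W_j/\sqrt{m_j}$. The second derivative of the objective is then at least $\|W\|^2-\|V\|^2$, so $\|W\|\le\|V\|$ for every $\delta$. Hence $V\mapsto W$ is a well-defined linear contraction on the span of the $v(\beta_k)$. Extend it by zero on the orthogonal complement to obtain $\Gamma$. ∎

### S2. Counting real zeros

Put $\Lambda=\sqrt p\,\cosh(\pi\sqrt p+7)$. The next lemma is a local estimate of the kind studied by Ronkin (1974) and Berndtsson (1978). Its proof uses Lelong's inequality [Lelong and Gruman (1986), Chapter 2]: if $g\not\equiv0$ is holomorphic near a ball of radius $t$ in $\mathbb C^q$ and vanishes at its center, then the positive measure $\Delta\log|g|$ gives the ball mass at least $c_qt^{2q-2}$.

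**Lemma 2.** *Let $1\le q\le p$, and let $F$ be a $\mathbb C^s$-valued function, holomorphic near $\{z\in\mathbb C^q:|z|\le\Lambda\}$. Suppose that $0<\sup_{|z|\le\Lambda}\|F(z)\|\le e^d\|F(\zeta)\|$ for some $|\zeta|\le1$. For $0<\varepsilon\le1$, any $\varepsilon$-separated set of real zeros of $F$ in the unit ball has at most $Cd\varepsilon^{1-q}$ points, where $C$ depends only on $p$.*

*Proof.* Take the inner product with $F(\zeta)$ and normalize. We may then assume that $F$ is scalar, $|F|\le1$ and $|F(\zeta)|\ge e^{-d}$. On the tube $|\operatorname{Im}\theta|<\pi\sqrt q+7$, define
$$
u(\theta)=\log|F(\sin\theta_1,\dots,\sin\theta_q)|\le0,\qquad U(\eta)=\int_{[-\pi,\pi]^q}u(\xi+\mathrm i\eta)\,d\xi .
$$
The function $u$ is plurisubharmonic and periodic. Its average over real translations is plurisubharmonic and independent of the real part, so $U$ is convex.

Choose $\theta^*$ with $\sin\theta_l^*=\zeta_l$ for each $l$. Since $|\sin t|\ge|\operatorname{Im}t|$, we have $|\operatorname{Im}\theta^*|\le1$. By subharmonicity, the integral of $u$ over the ball of radius $\pi\sqrt q+1$ about $\theta^*$ is at least $-Cd$. This ball contains a full real period for every imaginary part within distance one of $\operatorname{Im}\theta^*$. As $u\le0$, it follows that $U(\eta_0)\ge-Cd$ for some $|\eta_0|\le2$. For $|\eta|\le2$, convexity gives
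$$
0\ge U(\eta)\ge2U(\eta_0)-U(2\eta_0-\eta)\ge-Cd.
$$
Consequently $U$ is $Cd$-Lipschitz on $|\eta|\le1$.

Fix a smooth $\chi\ge0$, supported in $|\eta|<1$ and equal to one on $|\eta|\le1/2$, and put $\chi_\varepsilon(\eta)=\chi(\eta/\varepsilon)$. By periodicity, the mass of $\Delta u$ on one period of the tube $|\operatorname{Im}\theta|\le\varepsilon/2$ is at most
$$
\int U\,\Delta\chi_\varepsilon=-\int\nabla U\cdot\nabla\chi_\varepsilon\le Cd\varepsilon^{q-1}.
$$
The given zeros have preimages in $[-\pi/2,\pi/2]^q$, which are $\varepsilon$-separated because sine is a contraction on $\mathbb R$. The open balls of radius $\varepsilon/2$ about these preimages are disjoint and lie in one period of the tube. Each has mass at least $c\varepsilon^{2q-2}$ by Lelong's inequality, and dividing proves the lemma. ∎

### S3. Proof of Theorem 1

Put
$$
t_0=12e^B/\sigma^2,\qquad R=\Lambda t_0,\qquad\rho=e^{-B-R}/8.
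$$
The numbers $\pi_kv_j(\beta_k)$ sum to one over $k$. Hence (3) gives $\mu(a_j-B)\le m_j/n\le\mu(a_j+B)$, and so
$$
e^{-B}m_j\le ne^{a_j}\le2e^Bm_j.\tag{4}
$$
In particular, $|e^{a_j+x_i'z}|\le1/4$ on the complex ball $|z|\le R$. The functions $M_j$ and $\Phi_j(z)=\sum_i\log(1+e^{a_j+x_i'z})$ are therefore holomorphic near this ball. On the ball, they and their derivatives up to order three are bounded by $Cm_j$.

Since $|T_j|\le m_j$ and $h_j$ is an average of the values $f_j(a_j,\beta_k)$, we obtain $|\log|v_j||\le Cm_j$. Also $|S_j|\le C\sqrt{m_j}$. We can thus fix $C_0=C_0(p,\sigma,B)\ge1$ such that
$$
e^{-C_0m_j}\le|v_j(z)|^2\le|v_j(z)|^2+|w_j(z)|^2\le e^{C_0m_j},\qquad|z|\le R.\tag{5}
$$
The function $F$ of Lemma 1 then satisfies $\|F\|^2\le2se^\kappa$ on this ball.

Restrict $z$ to the coordinates in $\mathcal A$. Choose a real unit vector $\mathbf e$ in this subspace and put $u_i=x_i'\mathbf e$. By (A), $\sum_iu_i^+=\frac12\sum_i|u_i|\ge n\sigma^2/2$. Using (4),
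$$
M_j(t_0\mathbf e)\ge\tfrac12e^{a_j}\sum_ie^{t_0u_i}\ge\tfrac14ne^{a_j}t_0\sigma^2\ge3m_j.
$$
Thus $|S_j(t_0\mathbf e)|\ge2$ for all $j$. At this point $\|F\|\ge\|w\|-\|v\|\ge\|v\|$, and (5) and the Cauchy–Schwarz inequality give
$$
\|F(t_0\mathbf e)\|^2\ge\sum_je^{-C_0m_j}\ge se^{-\kappa}.
$$
Apply Lemma 2 to $z\mapsto F(t_0z)$, with separation $\varepsilon/t_0$ and $d=\kappa+\frac12\log2\le2\kappa$. This proves the packing bound. For the count, take $q=1$, let $\varepsilon\to0$ and sum over the $p$ coordinate axes. ∎

### S4. Proof of Theorem 2

If $m$ is bounded by a constant, (C′) bounds $\kappa$ and Theorem 1 suffices. We may therefore take $m$ as large as needed. All arguments of functions are restricted to the coordinates in $\mathcal A$. Put
$$
r=\frac{H}{\sqrt m\,(b+m^{-1/4})},
$$
where the constant $H\ge B+1$ is chosen in Step 1. Then $mr^2\ge1$ and $r\le Hm^{-1/4}$, and we take $m$ large enough that $4\Lambda r\le1$.

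We must show that $K_\varepsilon(\mathcal A,b)\le Cmr\varepsilon^{1-q}$. If $\varepsilon\ge r$, this follows from the volume bound $C\varepsilon^{-q}$ and $1/r\le mr$. Assume $\varepsilon<r$, and let $\beta_*$ be any archetype in the subspace with $|\beta_*|\ge b$.

*Step 1: a nearby point where the intercept scores are large.* Write $\beta_*=|\beta_*|\mathbf e$ with $\mathbf e$ a unit vector, and put $\zeta=\beta_*+(1+\mathrm i)r\mathbf e$. For $j\in J$, let $M(t)=M_j(t\mathbf e)$. Centering gives $M'(0)=0$. Since $\mu''(t)\ge e^t/3$ when $e^t\le1/4$, condition (A) and (4) give $M''(t)\ge cm$ for $0\le t\le B+1$. Hence $M'(t)\ge cmt$ there.

Take $t=|\beta_*|+r$. As $M(t)$ and $M''(t)$ are real, Taylor's theorem gives
$$
\operatorname{Im}M(t+\mathrm ir)\ge cmrt-Cmr^3\ge\tfrac c2mr(b+r)
$$
once $r$ is small, with $c$ independent of $H$. Considering $b\ge m^{-1/4}$ and $b<m^{-1/4}$ separately shows that $r(b+r)\ge H/(2\sqrt m)$. Choosing first $H$ and then $m$ large, we obtain
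$$
|S_j(\zeta)|\ge3\qquad\text{for all }j\in J.\tag{6}
$$

*Step 2: an envelope for $F$.* Define
$$
N(z)^2=\sum_{j\in J}e^{g_j(z)},\qquad g_j=\log|v_j|^2+\log(1+|S_j|^2).
$$
For $j\in J$, the first two derivatives of $\log|v_j|$ are $O(m)$ and those of $S_j$ are $O(\sqrt m)$. The function $S\mapsto\log(1+|S|^2)$ has bounded first and second derivatives on $\mathbb C$. As a function of $2q$ real variables, $g_j$ therefore has gradient and Hessian bounded by $Cm$ on $|z|\le R$. This has three consequences.

First, $\log N$ is $Cm$-Lipschitz. Second, $g_j(\beta+\mathrm i\eta)$ is even in $\eta$, so
$$
|\log N(\beta+\mathrm i\eta)-\log N(\beta)|\le Cm|\eta|^2.\tag{7}
$$
Third, the Hessian of $\log\sum_je^{g_j}$ dominates a weighted average of the Hessians of the $g_j$. For a suitable constant $C_1$, the function
$$
\phi(\beta)=\log N(\beta)+C_1m|\beta|^2
$$
is thus smooth and convex on the real ball of radius $B+2$, with $|\nabla\phi|\le Cm$.

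By (3) and the Cauchy–Schwarz inequality, $\|v(\beta_*)\|^2\ge s$. By (5) and (C′), the species outside $J$ contribute at most $se^{-m/L}$ to $\|v\|^2+\|w\|^2$. Hence $N(\beta_*)^2\ge s/2$, and on the complex ball $|z-\beta_*|\le2\Lambda r$,
$$
N(z)^2\ge\tfrac s2\exp(-Cm^{3/4})\ge100\,se^{-m/L}
$$
for large $m$. It follows that $\|F\|\le2N$ on this ball. By (6),
$$
\|F(\zeta)\|\ge\|w(\zeta)\|-\|v(\zeta)\|\ge(\sqrt{0.9}-\sqrt{0.11})N(\zeta)\ge N(\zeta)/2.
$$

*Step 3: the local count.* For real $\beta$, put
$$
\psi(\beta)=\phi(\beta)-\phi(\beta_*)-\nabla\phi(\beta_*)'(\beta-\beta_*)\ge0,\qquad\omega(\beta_*)=\sup_{|\beta-\beta_*|\le2\Lambda r}\psi(\beta).
$$
Let $\gamma\in\mathbb R^q$ be the gradient of $\beta\mapsto\log N(\beta)$ at $\beta_*$, and define
$$
F_*(z)=F(z)\exp\{-\gamma'(z-\beta_*)\}/N(\beta_*).
$$
By Step 2, (7) and $mr^2\ge1$,
$$
\sup_{|z-\beta_*|\le2\Lambda r}\log\|F_*(z)\|\le\omega(\beta_*)+Cmr^2,\qquad\log\|F_*(\zeta)\|\ge-Cmr^2.
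$$
Apply Lemma 2 to $z\mapsto F_*(\beta_*+2rz)$. Any $\varepsilon$-separated set of archetypes in the subspace within distance $r$ of $\beta_*$ has size at most
$$
C\{\omega(\beta_*)+mr^2\}(r/\varepsilon)^{q-1}.\tag{8}
$$

*Step 4: summing the local counts.* Let $\bar\psi(t)$ be the mean of $\psi$ over the real sphere of radius $t$ about $\beta_*$. It is convex and nondecreasing, with $\bar\psi(0)=0$. Put $t=4\Lambda r$. At any point within $t/2$ of $\beta_*$, the value of $\psi$ is at most its mean over the ball of radius $t/2$ about that point. Since $\psi\ge0$, the divergence theorem gives
$$
\omega(\beta_*)\le2^q\bar\psi(t)\le2^qt\,\bar\psi'(t)=Cr^{2-q}\int_{|\beta-\beta_*|\le t}\Delta\phi .
$$
Now let $\beta_*$ range over a maximal $r$-separated subset of the archetypes in Definition 2. There are at most $Cr^{-q}$ such centers, and their balls of radius $t$ have bounded overlap. As $\Delta\phi\ge0$,
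$$
\sum_{\beta_*}\omega(\beta_*)\le Cr^{2-q}\int_{|\beta|\le B+1}\Delta\phi\le Cmr^{2-q},
$$
where the last step uses the divergence theorem and $|\nabla\phi|\le Cm$. Summing (8) over the centers gives $K_\varepsilon(\mathcal A,b)\le Cmr\varepsilon^{1-q}$. ∎

### S5. Proofs of Theorem 3 and Corollary 1

*Checking the conditions.* A species goes unrecorded with probability at most $e^{-m}$. Conditioning on being recorded therefore multiplies the expectation of a nonnegative variable by at most two. In particular, for $t>0$,
$$
Ee^{tm_j}\le2\exp(L_0me^t),\qquad Ee^{-m_j}\le2e^{-0.6m}.\tag{9}
$$
For fixed $m$, the independent variables averaged below have variances bounded uniformly in $n$, by (9). Their averages thus differ from their means by $o_p(1)$.

Taking $t=2/\rho$ gives $P(\max_jm_j>\rho n)\le2se^{-2n}\exp(L_0me^t)\to0$, which verifies (C). Next,
$$
E\{e^{C_0m_j}1(j\notin J)\}\le2e^{(C_0+1)m/L-0.6m}+2\exp(L_0me^{C_0+1}-Lm)\le4e^{-m/2}
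$$
for a large constant $L\ge4$. If $m\ge9$, this is at most $\frac12e^{-m/L}$, so (C′) holds with probability tending to one. If $m<9$, then $\kappa\le C$ with probability tending to one.

In either case, Theorem 2 or Theorem 1 gives (2) for all fits satisfying (B), and we work on this event. When $p=1$, it yields $K\le Cm^{3/4}$, and at most $C\sqrt m/b$ archetypes with $|\beta_k|\ge b$. No density for $G$ has been used, so Corollary 1 follows.

*Lower bound.* Choose $b=b(p,D)\in(0,1]$ with $G(|\beta|<2b)\le1/4$. By (2), the $\varepsilon$-neighborhood of the archetypes with $|\beta_k|\ge b$ has volume at most $C\sqrt m\,\varepsilon$. Take $\varepsilon=c/\sqrt m\le b$, with $c$ so small that this neighborhood has $G$-mass at most $1/4$. At least half the mass of $G$ is then at distance at least $\varepsilon$ from every archetype. Hence $W_1(\hat G,G)\ge\varepsilon/2$.

*Upper bound.* Since $W_1\le2B$, assume $m\ge9$. Let $f_j^0=f_j(a_j^0,\beta_j^0)$, and let $\xi_j$ be the score in $(a,\beta)$ at this point. Then $E|\xi_j|^2\le Cm$, so $s^{-1}\sum_j|\xi_j|^2\le Cm$ with probability tending to one. For large $n$, the argument for (4) gives $e^{-B}\lambda_j\le ne^{a_j^0}\le2e^B\lambda_j$.

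Let $j\in J$ and $|\beta|\le B$. On the segment from $(a_j^0,\beta_j^0)$ to $(a_j,\beta)$, every $\mu'(a+x_i'\beta)$ is at least $cm/n$. By (A), the negative Hessian of $\log f_j$ there is at least $4c_1mI$ for a constant $c_1>0$. Taylor's theorem and Young's inequality give
$$
f_j(a_j,\beta)\le f_j^0\exp(X_j-2c_1m|\beta-\beta_j^0|^2),\tag{10}
$$
after halving $c_1$, with $X_j=C|\xi_j|^2/m$.

For $j\notin J$, the formula for $f_j$ and (4) give
$$
\log\{f_j(a_j,\beta)/f_j^0\}\le m_j\{\log(m_j/m)+C\}+Cm.
$$
So (10) also holds for these species, with $X_j=C(m_j^2+m)$. By (C′), their contribution to $s^{-1}\sum_jX_j$ is at most $Cme^{-m/L}\le C$. Thus $s^{-1}\sum_jX_j\le C$.

Let $\tau_{jk}=\pi_kv_j(\beta_k)$. By (3), the weights $\tau_{jk}/s$ couple $\hat G$ with the empirical distribution $G_s$ of the true slopes. Jensen's inequality and (10) give
$$
c_1m\sum_k\tau_{jk}|\beta_k-\beta_j^0|^2\le X_j+\log\frac{f_j^0}{h_j}+\log\sum_k\pi_ke^{-c_1m|\beta_k-\beta_j^0|^2}.\tag{11}
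$$
We bound the averages of the last two terms.

For the first, choose $\lceil m^{p/2}\rceil$ points forming a $C/\sqrt m$-net of the ball $|\beta|\le B$. Give them equal weights and use the intercepts $a_j^0$. Keeping only the point nearest to $\beta_j^0$, and using the bound $Cm$ on the Hessian, we find
$$
\ell^*\ge\sum_j\Big\{\log f_j^0-\frac p2\log m-\frac{C|\xi_j|}{\sqrt m}-C\Big\}.
$$
Every competitive fit therefore has $s^{-1}\sum_j\log(f_j^0/h_j)\le\frac p2\log m+C$.

By Jensen's inequality, the average of the last term in (11) is at most
$$
\log\sup_{|\beta|\le B}\frac1s\sum_je^{-c_1m|\beta-\beta_j^0|^2}\le-\frac p2\log m+C
$$
with probability tending to one. Indeed, each summand has mean at most $Cm^{-p/2}$, because $G$ has a bounded density. The law of large numbers is uniform because, for fixed $m$, the summands are uniformly Lipschitz on a compact set.

The two logarithms cancel, and averaging (11) gives $W_1(\hat G,G_s)^2\le C/m$. The slope distribution among recorded species is within total variation distance $e^{-m}$ of $G$. Hence $W_1(G_s,G)\le2Be^{-m}+o_p(1)$, which proves the upper bound.

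*Lower bounds on the counts.* Let $p=1$, and let the fit be competitive. By Markov's inequality, the $G$-mass farther than $\varepsilon$ from all archetypes is at most $C/(\varepsilon\sqrt m)$. The mass within $\varepsilon$ of one archetype is at most $2D\varepsilon$. Taking $\varepsilon=2C/\sqrt m$ gives $K\ge c\sqrt m$.

For the last statement, choose $b'>b$ with $g=G(|\beta|>b')>0$, and put $\varepsilon=2C/(g\sqrt m)$. For large $m$ we have $\varepsilon<b'-b$. Mass at least $g/2$ then lies within $\varepsilon$ of archetypes with $|\beta_k|\ge b$, so there are at least $g/(4D\varepsilon)=c'\sqrt m$ of them. ∎

### S6. Proofs of the propositions

*Proof of Proposition 1.* Let $\nu$ be uniform on the unit ball, which has covariance $I/(p+2)$, and let $G$ be uniform on the unit sphere. For a distribution $Q$ on $\{|\beta|\le B\}$, put
$$
Z(\beta)=\int e^{x'\beta}\,d\nu(x),\qquad k_Q(x)=\int\frac{e^{x'\beta}}{Z(\beta)}\,dQ(\beta).
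$$
Each $k_Q$ is a probability density with respect to $\nu$. Choose designs symmetric about zero whose empirical distributions converge to $\nu$. Give each species one presence, placed so that the empirical distribution of the $T_j$ converges to $k_G\,d\nu$. Conditions (A) and (C) hold for large $n$.

A maximizer $\hat G_n$ exists. Indeed, the mixing distributions form a compact set, the optimal intercepts obey (4), and Carathéodory's theorem replaces any mixing distribution by a finite one with the same $h_1,\dots,h_s$.

Uniformly in $j$, in $|\beta|\le B$ and in $\lambda=ne^a$ on compact subsets of $(0,\infty)$,
$$
nf_j(a,\beta)=\lambda e^{-\lambda Z(\beta)}e^{T_j'\beta}\{1+o(1)\}.
$$
Now $\lambda e^{-\lambda Z}\le1/(eZ)$, with equality at $\lambda=1/Z$. Because $Z$ is constant on the unit sphere, one intercept gives equality throughout the support of $G$. Along any subsequence on which $\hat G_n$ converges weakly to some $Q$, comparing its likelihood with that of $G$ therefore yields
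$$
\int k_G\log k_Q\,d\nu\ge\int k_G\log k_G\,d\nu.
$$
The information inequality forces $k_Q=k_G$ on the unit ball, and uniqueness of Laplace transforms gives $Q=G$. Thus $\hat G_n\to G$ weakly.

Choose a $3\varepsilon$-separated subset of the sphere with at least $c\varepsilon^{1-p}$ points. For large $n$, each of these points is within $\varepsilon$ of an archetype, and these archetypes are $\varepsilon$-separated. ∎

*Proof of Proposition 2.* Let $\nu$ be the limiting site distribution. Put $\mathcal L_Q(x)=\int e^{x'\beta}\,dQ(\beta)$, and let $\nu_Q$ be the probability measure proportional to $\mathcal L_Q\,d\nu$. The variable $ne^{a_j^0}$ is bounded away from zero and infinity. For continuous $\varphi$, independence gives, before discarding,
$$
E\sum_iy_{ij}\varphi(x_i)=E(ne^{a_j^0})\Big\{\int\varphi\,\mathcal L_G\,d\nu+o(1)\Big\}.
$$
Discarding unrecorded species changes this by a factor that does not depend on $\varphi$. By (9) and Chebyshev's inequality, the empirical distribution $\hat\nu$ of the covariates over all recorded presences converges weakly in probability to $\nu_G$.

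The map $Q\mapsto\nu_Q$ is continuous on the compact set of distributions on $\{|\beta|\le B\}$. It is also injective. If $\nu_Q=\nu_G$, then $\mathcal L_Q$ and $\mathcal L_G$ are proportional on an open set, and hence everywhere by analyticity. Both equal one at zero, so $Q=G$.

Replacing $\nu$ by the empirical site distribution changes $\nu_Q$ by $o(1)$ in $W_1$, uniformly in $Q$. Any $Q$ minimizing the $W_1$ distance between this version of $\nu_Q$ and $\hat\nu$ is therefore consistent for $G$. ∎

## References

Berndtsson, B. (1978). Zeros of analytic functions of several variables. *Ark. Mat.* **16**.

Deb, P. and Trivedi, P. K. (2013). Finite mixture for panels with fixed effects. *J. Econom. Methods* **2** 35–51.

Dunstan, P. K., Foster, S. D. and Darnell, R. (2011). Model based grouping of species across environmental gradients. *Ecol. Model.* **222** 955–963.

Dunstan, P. K., Foster, S. D., Hui, F. K. C. and Warton, D. I. (2013). Finite mixture of regression modeling for high-dimensional count and biomass data in ecology. *J. Agric. Biol. Environ. Stat.* **18** 357–375.

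Han, Y., Shen, Y. and Wu, Y. (2026). Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.

Hui, F. K. C., Warton, D. I. and Foster, S. D. (2015). Multi-species distribution modeling using penalized mixture of regressions. *Ann. Appl. Stat.* **9** 866–882.

Jiang, H. (2026). Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures. arXiv:2610.01088.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* **27** 887–906.

Lelong, P. and Gruman, L. (1986). *Entire Functions of Several Complex Variables.* Springer, Berlin.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: A general theory. *Ann. Statist.* **11** 86–94.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16** 1–32.

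Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

Ronkin, L. I. (1974). On discrete sets of uniqueness for entire functions of several variables of exponential type. *Dokl. Akad. Nauk SSSR* **218** 764–767.

Rost, J. (1990). Rasch models in latent classes: An integration of two approaches to item analysis. *Appl. Psychol. Meas.* **14** 271–282.
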